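# Selling Data to a Machine Learner: Tight Hardness via Exact Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of a seller who gives some features of her data set to a machine learner for free and then prices the rest. Chen, Li and Xu (2022) proved that it is NP-hard to approximate the optimal mechanism within $\frac{e}{e+1}+o(1)$. Their proof relies on Feige's theorem for maximum coverage, and hence on the PCP theorem. We give a short, direct reduction from Exact Cover that uses no earlier inapproximability result. Its main tool is the fact that a nonzero polynomial of degree $n$ over a field has at most $n$ roots. The reduction shows that 1) with $k$ private types, a ratio of $\frac1k+o(1)$ is already NP-hard, so the known $\frac1k$-approximation is optimal; and 2) the hardness persists when the seller may share any number of features.

## 1. Introduction

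A machine learner (he) can rarely tell what a data set is worth before training on it. A seller (she) may therefore let him try part of it, although she cannot charge for that part afterwards. Chen et al. (2022) model this trade as *pricing via costly signaling*, which has two steps:

- *Sharing*: The seller gives away a subset of the data, and both parties see the accuracy of the model trained on it.
- *Pricing*: The seller uses this accuracy to choose a price for the remaining data.

Their main result (Theorem 4.1 there) concerns heterogeneous data, such as features. It states that achieving a $\frac{e}{e+1}+o(1)$ fraction of the optimal revenue is NP-hard. Their hard instances have two private types and an accuracy that is additive over features. In this paper we give an elementary proof of that theorem in the same setting.

**Challenges.** The original proof has one high-quality state and one low-quality state for each element of a covering instance. Covering an element lets the parties tell its state from the high-quality one. Missing a single element costs very little revenue, so the constant gap must come from elsewhere. It is imported from the hardness of maximum coverage (Feige, 1998), whose proof uses the PCP theorem and parallel repetition.

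To avoid this machinery, we need an instance in which a single wrongly covered element makes the *whole* signal almost useless. The instance must also have polynomially many states and polynomially many accuracy values.

**Results and Techniques.** We hide a random quality level $J$ among the features. A choice of features defines a polynomial $P$, which is zero exactly when the choice encodes an exact cover. Modulo a prime $p$, the observed accuracy is

$$J+s\,P(t),$$

where $s$ and $t$ are uniformly random. An exact cover therefore reveals $J$. For any other choice, $P(t)$ is rarely zero, and otherwise $sP(t)$ is a uniform mask. We choose the valuations so that learning $J$ multiplies the revenue by almost $k$, the number of private types.

This gives hardness of $\frac1k+o(1)$, and the case $k=2$ implies the theorem of Chen et al. (2022). Besides the root bound, the proof uses only the NP-completeness of Exact Cover and Bertrand's postulate. The result also answers the first open question of that paper, which asks for a better approximation algorithm. For fixed $k$, no constant ratio above their $\frac1k$ is achievable in polynomial time unless $\mathsf P=\mathsf{NP}$.

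**Related Works.** The closest work is (Chen et al., 2022), and we know of no other proof of its hardness theorem. We keep two of its ideas. First, separating quality levels pays because different levels are best priced for different types. Second, one dominant feature combined with a step valuation makes all other features free to share. In related models, Guo & Deligkas (2013) prove NP-hardness of optimally hiding item attributes in an auction, and Zheng & Chen (2021) study free signals that advertise an information product. Ananthakrishnan et al. (2026) analyze free samples offered by competing data sellers.

Our algebraic ingredients are also known. Håstad et al. (1993) obtained a gap without PCPs, for quadratic equations, by taking linear combinations of constraints. Testing many equations at one random point is standard polynomial fingerprinting, and the weights $st,st^2,\dots,st^n$ are a variant of the powering construction of Alon et al. (1992). Masking a secret by a random multiple of an error comes from conditional disclosure of secrets (Gertner et al., 2000; Aiello et al., 2001). Giving each set a share, so that any exact cover unlocks a message, follows the pattern of the witness encryption scheme of Garg et al. (2013). Hiding carries by a random multiple of the modulus is a standard device in secure computation. Our contribution is to combine these ideas into a pricing instance.

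## 2. Preliminaries

We use the heterogeneous model of Chen et al. (2022, Section 4) with their additive accuracy function. Write $[k]=\{1,\dots,k\}$.

The seller owns a set $\mathcal D$ of features. Their nonnegative *quality vector* $q=(q_i)_{i\in\mathcal D}$ is unknown to both parties and is drawn from a common prior $\mu$ with finite support. Training on $\mathcal T\subseteq\mathcal D$ gives accuracy $f(q_{\mathcal T})=\sum_{i\in\mathcal T}q_i$, and we write $f(q)=f(q_{\mathcal D})$.

The learner has a private type $B\in[k]$, drawn from $\varphi$ independently of $q$. Type $b$ values accuracy $r$ at $u(r,b)\ge0$, where $u$ is non-decreasing in both arguments and $u(0,b)=0$. The input lists $\mu$, $\varphi$ and $u$ explicitly.

Suppose $\mathcal T$ is shared and accuracy $r$ is observed. To type $b$, the remaining features are worth

$$G(r,\mathcal T,b)=\mathbb E\big[u(f(q),b)\mid f(q_{\mathcal T})=r\big]-u(r,b),$$

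and he buys them if the price is at most this amount. With optimal prices, sharing $\mathcal T$ earns

$$R(\mathcal T)=\sum_r\Pr[f(q_{\mathcal T})=r]\cdot\max_{\pi\ge0}\ \pi\Pr_B\big[G(r,\mathcal T,B)\ge\pi\big], \tag{1}$$

where $r$ ranges over accuracies of positive probability. The optimal revenue $\mathsf{OPT}$ is the maximum of $R(\mathcal T)$ subject to a given bound $|\mathcal T|\le T$. Our instances have $T=|\mathcal D|$, so every subset is allowed.

We use the usual formula for a posted price. If $g\ge 0$ is non-decreasing, then

$$\max_{\pi\ge0}\ \pi\Pr[g(B)\ge\pi]=\max_{b\in[k]}\ g(b)\Pr[B\ge b]. \tag{2}$$

Indeed, all types from $b$ upward accept the price $g(b)$, and any price whose lowest accepting type is $b$ is at most $g(b)$.

We reduce from the following NP-complete problem (Karp, 1972).

> EXACT COVER
>
> **Input:** sets $S_1,\dots,S_m\subseteq[n]$, with $m,n\ge1$.
>
> **Question:** is there a set $I\subseteq[m]$ such that each element of $[n]$ lies in $S_i$ for exactly one $i\in I$?

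## 3. Pricing Heterogeneous Data

### 3.1. Hardness of Optimal Mechanism

**Theorem 3.1** *For every fixed $k\ge2$ and $\epsilon\in(0,1)$, it is* NP*-hard to achieve a $\frac{1+\epsilon}{k}$ approximation to the optimal mechanism with $k$ private types. This holds with valuations in $\{0,1\}$, polynomially bounded integer qualities, and no limit on the number of shared features. It also holds for some $\epsilon=o(1)$.*

Taking $k=2$ and $\epsilon=\frac13$ gives the ratio $\frac23<\frac{e}{e+1}$. Hence Theorem 3.1 implies Theorem 4.1 of Chen et al. (2022).

After describing the instance, we prove the theorem in three steps: i) we express the revenue in terms of what the accuracy reveals about a hidden level; ii) we show that an exact cover reveals the level; and iii) we show that without an exact cover, every choice reveals almost nothing.

**Construction.** Given an Exact Cover instance, let $p$ be the smallest prime with

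$$p>1+\frac{m+kn+1}{\epsilon}, \tag{3}$$

and let $C=p(p+m)$. Note that $p>m$ and $p>k$. Define the polynomials

$$P_0(x)=-\sum_{\ell\in[n]}x^\ell,\qquad P_i(x)=\sum_{\ell\in S_i}x^\ell\quad(i\in[m]).$$

We use five independent random variables. The variables $s,t,z$ are uniform on $\{0,\dots,p-1\}$. The *level* $J$ and the type $B$ take values in $[k]$, with

$$\Pr[J\ge a]=\Pr[B\ge a]=p^{1-a}\qquad(a\in[k]).$$

The features are $\mathcal D=\{0,1,\dots,m+1\}$. The prior $\mu$ is the distribution of the vector $q$ given by

$$
\begin{aligned}
q_0&=\big((J+sP_0(t))\bmod p\big)+pz,\\
q_i&=sP_i(t)\bmod p\qquad(i\in[m]),\\
q_{m+1}&=JC,
\end{aligned} \tag{4}
$$

where residues are taken in $\{0,\dots,p-1\}$. The term $pz$ is there because the parties observe an integer sum rather than a residue, so the carries must be hidden too. Finally, let

$$u(r,b)=\mathbf 1\big\{\lfloor r/C\rfloor+b>k\big\}.$$

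This valuation is non-decreasing in both arguments and vanishes for $r<C$. The features other than the last satisfy

$$q_0+\dots+q_m\le p^2-1+m(p-1)<C. \tag{5}$$

Below, $X=f(q_{\mathcal T})$ denotes the observed accuracy. We first compute the revenue.

**Lemma 3.2** *If $m+1\in\mathcal T$, then $R(\mathcal T)=0$. Otherwise $R(\mathcal T)=p^{1-k}\,W(\mathcal T)$, where*

$$W(\mathcal T)=\sum_{r=0}^{C-1}\max_{a\in[k]}\Pr[X=r\mid J\ge a].$$

**Proof:** By (5), $\lfloor f(q)/C\rfloor=J$. If $m+1\in\mathcal T$, then also $\lfloor X/C\rfloor=J$, so the remaining features are worth $0$ to every type.

Otherwise $X<C$, and $G(r,\mathcal T,b)=\Pr[J\ge k+1-b\mid X=r]$. This is non-decreasing in $b$. Substituting $a=k+1-b$ in (1) and (2) gives

$$R(\mathcal T)=\sum_{r=0}^{C-1}\max_{a\in[k]}\ \Pr[B\ge k+1-a]\cdot\Pr[X=r,\ J\ge a].$$

The claim follows because $\Pr[B\ge k+1-a]=p^{a-k}=p^{1-k}/\Pr[J\ge a]$. □

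For a set $\mathcal T\subseteq\{0,\dots,m\}$ containing $0$, let $P_{\mathcal T}=\sum_{i\in\mathcal T}P_i$. By (4),

$$X\equiv J+sP_{\mathcal T}(t)\pmod p. \tag{6}$$

For $\ell\in[n]$, the coefficient of $x^\ell$ in $P_{\mathcal T}$ is the number of chosen sets containing $\ell$, minus one. It lies between $-1$ and $m-1$. Since $p>m$, the polynomial $P_{\mathcal T}$ is zero over $\mathbb F_p$ if and only if $\mathcal T\setminus\{0\}$ is an exact cover.

**Lemma 3.3** *If $I$ is an exact cover, then $W(\{0\}\cup I)\ge k(1-\frac1p)$.*

**Proof:** By (6), $X\equiv J\pmod p$. The levels $1,\dots,k$ are distinct modulo $p$. For each $r\equiv a$, bound the maximum in $W$ from below by its $a$-th term. This gives

$$W(\{0\}\cup I)\ge\sum_{a\in[k]}\Pr[J=a\mid J\ge a]\ge k\Big(1-\frac1p\Big).\qquad\square$$

**Lemma 3.4** *If there is no exact cover, then $W(\mathcal T)\le1+\frac{m+kn}{p}$ for every $\mathcal T\subseteq\{0,\dots,m\}$.*

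**Proof:** If $0\notin\mathcal T$, then $X$ is independent of $J$, and $W(\mathcal T)=1$.

Suppose $0\in\mathcal T$. Then $P_{\mathcal T}$ is nonzero over $\mathbb F_p$ and has degree at most $n$. So the event $E=\{P_{\mathcal T}(t)\equiv0 \pmod p\}$, which is independent of $J$, has probability at most $n/p$.

Fix $r$, a value of $J$, and a value of $t$ that is not a root. The equation $X=r$ determines $s$ by (6), and then determines $z$ by (4). Thus at most one of the $p^2$ equally likely pairs $(s,z)$ gives $X=r$. It follows that

$$\max_{a\in[k]}\Pr[X=r\mid J\ge a]\le\frac1{p^2}+\sum_{a\in[k]}\Pr[X=r,\ E\mid J\ge a].$$

Summing over the $C$ values of $r$ gives

$$W(\mathcal T)\le\frac{C}{p^2}+\frac{kn}{p}=1+\frac{m+kn}{p}.\qquad\square$$

**Proof of Theorem 3.1.** We may assume that $\epsilon$ is rational. By Bertrand's postulate (each interval $(N,2N]$ with $N\ge1$ contains a prime), $p=O((m+kn)/\epsilon)$, and trial division finds it. The prior has at most $kp^3$ vectors, where we add probabilities if two outcomes give the same vector. Each probability has $O(k\log p)$ bits, and each accuracy is an integer below $(k+1)C$. So the whole instance can be written down in time polynomial in $m,n,k$ and $1/\epsilon$.

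Let $V=p^{1-k}\,k(1-\frac1p)$. If there is an exact cover, Lemmas 3.2 and 3.3 give $\mathsf{OPT}\ge V$. If there is none, Lemmas 3.2 and 3.4 and inequality (3) give

$$\mathsf{OPT}\le\frac{p+m+kn}{p-1}\cdot\frac Vk<\frac{1+\epsilon}{k}\,V.$$

A $\frac{1+\epsilon}{k}$-approximate mechanism therefore earns at least $\frac{1+\epsilon}{k}V$ if and only if an exact cover exists. The revenue of a given mechanism is computable in polynomial time, so this decides Exact Cover.

The reduction remains polynomial for $\epsilon=1/(m+n)$, which tends to $0$ as the constructed instance grows. This proves the last claim. □

**Remark 3.1** *To place accuracies in $[0,1]$, divide all qualities by $(k+1)C$ and rescale the first argument of $u$. The prior can also be made uniform, as it is in the original reduction (Appendix A).*

### 3.2. Optimality of the Approximation Algorithm

The matching algorithm is to share nothing. The following guarantee is not needed for Theorem 3.1, and we include its proof in Appendix B for completeness.

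**Proposition 3.5 (Chen et al., 2022, Theorem 4.3)** *Every instance with $k$ private types satisfies $R(\emptyset)\ge\frac1k\mathsf{OPT}$.*

Combining it with Theorem 3.1 gives the following.

**Corollary 3.6** *Suppose $\mathsf P\ne\mathsf{NP}$. For each fixed $k$, the best constant approximation ratio achievable in polynomial time is exactly $\frac1k$. If $k$ is part of the input, no positive constant ratio is achievable.*

## 4. Conclusions and Future Works

The hardness of pricing heterogeneous data follows directly from Exact Cover, and the same reduction determines the best approximation ratio. Two questions remain.

- In the original reduction, every feature but the last has only two possible qualities, whereas ours have polynomially many. Is $\frac1k$ still the threshold under that additional restriction?
- Our prior correlates the features strongly. Can the seller beat $\frac1k$ in polynomial time when their qualities are independent?

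## A. Uniform Priors

Fix $k$ and let $N=p^{k+2}$. The probability of each tuple $(J,s,t,z)$ is a multiple of $1/N$. We can therefore split the tuples into $N$ equally likely outcomes, numbered $\nu=0,\dots,N-1$.

Let $C'=C+N$. In outcome $\nu$, keep $q_0,\dots,q_m$ and set $q_{m+1}=JC'+\nu$. Replace $C$ by $C'$ in the definition of $u$. The $N$ vectors are now distinct, so the prior is uniform on a set of polynomial size.

By (5), a set containing feature $m+1$ has accuracy in $[JC',(J+1)C')$. The accuracy of every other set is unchanged. Hence Lemmas 3.2–3.4 hold with the same proofs.

## B. Proof of Proposition 3.5

We follow the argument of Chen et al. (2022). Fix $\mathcal T$ and let $X=f(q_{\mathcal T})$. Since $u\ge0$, we have $G(r,\mathcal T,b)\le\mathbb E[u(f(q),b)\mid X=r]$, and the right side is non-decreasing in $b$. Apply (2) to this upper bound, and then bound the maximum over $b$ by a sum:

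$$
\begin{aligned}
R(\mathcal T)&\le\sum_r\Pr[X=r]\sum_{b\in[k]}\Pr[B\ge b]\ \mathbb E[u(f(q),b)\mid X=r]\\
&=\sum_{b\in[k]}\Pr[B\ge b]\ \mathbb E[u(f(q),b)].
\end{aligned}
$$

By (2) and $u(0,b)=0$, the largest of these $k$ terms equals $R(\emptyset)$. Hence $R(\mathcal T)\le kR(\emptyset)$. □
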